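# A Data-Rate Theorem for Adaptive Distributed Observers under Structured Uncertainty and Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive distributed observer lets a group of followers recover the output of a leader whose model they do not know. Its communication cost is usually given as a count of real signals, which does not show how much information every observer must exchange. In this paper, we determine this amount in bits. The leader is linear, with constant matrices in any known compact semialgebraic set. Each follower measures a known linear function of the output, possibly zero, and the network is any static digraph of error-free digital links. We require estimation errors at most proportional to a known bound, constant or exponentially decaying, on the initial error and the measurement noise. Under a necessary detectability condition, such an observer exists if every nonzero cut capacity exceeds an explicit entropy, and does not exist if some cut capacity is below it. The entropy is obtained from the growth exponents of the output sensitivities, and of their limits, that the followers behind the cut cannot see. The observer is deterministic, but no computational efficiency is claimed. The case of equality is left open.

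## 1 Introduction

The distributed observer [19] supplies each follower of a multiagent system with an estimate of the leader's signal. Its adaptive version [5] does so without giving the leader's model to every follower. Cai and Huang [4] showed that it suffices to exchange estimates of the leader's output and of the coefficients of its minimal polynomial. In their example, this reduces the number of real signals per link from 45 to 8. Other designs handle unknown frequencies [22, 23], unstable leaders over switching networks [6], and agents that each measure only part of the output [21].

However, these designs do not tell us how far the exchange can be reduced, since a real signal can carry any amount of information. For a known linear system and a single digital link, the answer is the data-rate theorem: the link must keep up with the sum of the unstable eigenvalues [20]. There are versions with a prescribed convergence rate [12], for nonlinear and switched systems [3, 13], and for known plants with several sensors or agents [10, 14, 15]. For uncertain plants, rate bounds for stabilization over a single channel are given in [16]. These results do not determine the link capacities that an adaptive distributed observer needs.

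In this paper, we determine these capacities, up to the case of equality, for every compact semialgebraic set of leader models, every assignment of linear measurements, and every static digraph. As in [13], we ask for an error proportional to a given bound on the initial error, and we also allow measurement noise of that size. The answer is one inequality for each group of followers, together with detectability for the groups that receive nothing (Theorem 3.1).

The threshold for a group is not determined by its unobservable modes. It can be positive even when noise-free measurements would reveal the whole output to that group. Moreover, near an observable model with distinct eigenvalues, arbitrarily small unstructured uncertainty adds a full copy of the leader's entropy for each output that the group does not measure (Corollary 3.1).

The proof has two main parts. The first counts the outputs that a group cannot distinguish, uniformly through eigenvalue collisions and losses of identifiability. It uses semialgebraic geometry, whose role in entropy estimates goes back to Yomdin [24]. The second constructs a code that never fails, although the followers hold different noisy data and may be unable to reply to one another. It builds on random binning [18], random network coding [1], and the resolution of a short list by a short message [9, 17].

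The paper proceeds as follows. Section 2 gives the notation, the tools and the problem. Section 3 states and proves the theorem. Section 4 evaluates it on examples, and Section 5 concludes.

## 2 Notation and Mathematical Preliminaries

### 2.1 Notation

$\|x\|$ is the maximum norm of a vector, $\mathrm{col}(\cdot)$ stacks vectors or matrices, $x^+=\max\{x,0\}$, and $D=d/dt$. The shift of a function is $(\tau_Tf)(t)=f(t+T)$. A rate $\gamma\ge0$ is fixed, and
$$\|f\|_T=\sup_{0\le t\le T+1}e^{\gamma t}\|f(t)\|,\qquad |f|=\|f\|_0 .$$
The letter $K$ denotes positive constants that may change from line to line and do not depend on $T$ or on the signals. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

An exponential polynomial is a finite sum $f(t)=\sum_\lambda f_\lambda(t)e^{\lambda t}$ with vector polynomials $f_\lambda$. We write $\pi_\sigma f$ for the sum of its terms with $\Re\lambda>\sigma$. A $d$-dimensional space $\mathcal K$ of real exponential polynomials has *growth exponents* $\chi_1\ge\dots\ge\chi_d$, defined by $\#\{\nu:\chi_\nu>\sigma\}=\dim\pi_\sigma\mathcal K$. We put
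$$H_\gamma(\mathcal K)=\sum_{\nu=1}^d(\chi_\nu+\gamma)^+=\int_{-\gamma}^\infty\dim\pi_\sigma\mathcal K\,d\sigma. \tag{1}$$

### 2.2 Preliminaries

We use three known results.

**Lemma 2.1** (see [7] for (i) and (ii), and [11] for (iii)). *Let $Z$ be a semialgebraic set.*

*(i) A semialgebraic map onto $Z$ has a semialgebraic right inverse. If $\dim Z=d$, then, after removal of a semialgebraic set of smaller dimension, $Z$ is a $d$-dimensional $C^1$ submanifold on which this inverse is $C^1$.*

*(ii) Suppose the projection of $Z$ onto $d$ of the coordinates has finite fibres. Then, apart from a semialgebraic set of dimension less than $d$, $Z$ is a finite union of graphs of $C^1$ semialgebraic maps of these coordinates, defined on open sets.*

*(iii) $Z$ is a finite union of semialgebraic sets in each of which any two points $x,x'$ are joined by an arc of length at most $K\|x-x'\|$.*

**Lemma 2.2** (sunflower lemma [8]). *Among more than $s!\,m^s$ distinct $s$-tuples there are $m+1$ whose entries, in each position, are either all equal or pairwise distinct.*

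**Lemma 2.3** (local lemma with compactness [2, Chapter 5]). *Consider countably many events, each determined by finitely many members of a family of independent finite-valued random variables. Suppose each event shares variables with at most $\Delta$ others and has probability at most $1/(e(\Delta+1))$. Then some assignment of the variables avoids all the events.*

Next, we state the problem. As in [4], the leader is
$$\dot v_0=S_0v_0,\qquad y_0=C_0v_0,\qquad v_0\in\mathbb R^q,\quad y_0\in\mathbb R^p. \tag{2}$$

**Assumption 1.** The unknown constant pair $(S_0,C_0)$ belongs to a known nonempty compact semialgebraic set $\Theta$.

This covers interval, polytopic and norm-bounded uncertainty, and polynomial dependence on parameters in a box. The set of possible outputs,
$$\mathcal Y=\{t\mapsto Ce^{St}v:\ (S,C)\in\Theta,\ v\in\mathbb R^q\},$$
is invariant under shifts and scalar multiplication.

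Follower $i\in\{1,\dots,N\}$ measures $E_iy_0(t)+w_i(t)$, where $E_i$ is a known matrix and $w_i$ is noise. The link from $j$ to $i$ has capacity $c_{ij}\ge0$. During the slot $[k,k+1)$ it carries $\lfloor c_{ij}(k+1)\rfloor-\lfloor c_{ij}k\rfloor$ bits, which are chosen at time $k$ and received at time $k+1$. For a set $U$ of followers, let
$$E_U=\mathrm{col}(E_i:i\in U),\qquad c(U)=\sum_{i\in U,\ j\notin U}c_{ij}.$$

A *distributed observer* is a collection of deterministic causal rules by which each follower computes its outgoing bits and an estimate $y_i(t)$ from its own measurements and received bits. The rules may depend on time, $\Theta$, the matrices $E_j$ and the capacities.

**Problem 1.** Find a constant $M$ and, for every initial estimate $\bar y\in\mathcal Y$ and every $\rho>0$, a distributed observer with the following property. Whenever $y_0\in\mathcal Y$, $|y_0-\bar y|\le\rho$, and $\|w_j(t)\|\le\rho e^{-\gamma t}$ for all $j$ and $t$,
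$$\|y_i(t)-y_0(t)\|\le M\rho e^{-\gamma t},\qquad t\ge0,\quad i=1,\dots,N. \tag{3}$$

For $\gamma=0$ this is a finite gain under bounded noise, and for $\gamma>0$ it gives exponential convergence. Taking $\bar y=0$ covers the case where only a bound on $v_0(0)$ is available.

Call $U$ *detectable* if there is $K_0$ such that
$$\|f-g\|_T\le K_0\max\{|f-g|,\ \|E_U(f-g)\|_T\},\qquad f,g\in\mathcal Y,\quad T\ge0. \tag{4}$$
This holds, for instance, if $E_U$ has full column rank.

**Assumption 2.** Every nonempty set $U$ with $c(U)=0$ is detectable.

**Remark 2.1.** Assumption 2 is necessary. Let $c(U)=0$ and $f\ne g$, take $\bar y=g$, and let $\rho$ be the maximum in (4). Admissible noise makes the outputs $f$ and $g$ look identical to $U$ on $[0,T+1]$, so (3) gives (4) with $K_0=2M$. In the setting of [4], $E_i=I_p$ for the children of the leader and $E_i=0$ otherwise. Assumption 2 then follows from the usual spanning tree assumption.

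## 3 Main Result

Consider any $C^1$ map $z\mapsto(S(z),C(z),v(z))$ from an open subset of a Euclidean space into $\Theta\times\mathbb R^q$, and let $y(t;z)=C(z)e^{S(z)t}v(z)$. The span of the functions $\partial y(\cdot\,;z)/\partial z_\nu$ at one point $z$ is called a *sensitivity space*.

Let $\alpha$ be the characteristic polynomial of $S(z)$. Differentiating $\alpha(D)y=0$ with respect to $z$ gives
$$\alpha(D)\,\delta y=-\delta\alpha(D)\,y. \tag{5}$$
Hence $\alpha(D)^2\delta y=0$. A sensitivity space therefore consists of exponential polynomials and has dimension at most $2pq$.

A space $\mathcal T$ is a *limit sensitivity space* if bases of a sequence of sensitivity spaces converge, uniformly on compact intervals, to a basis of $\mathcal T$. By Lemma 3.1(iii) below, its elements are exponential polynomials with exponents in a fixed compact set. For a matrix $E$ with $p$ columns, define the finite number
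$$h_\gamma(E)=\sup_{\mathcal T}\,H_\gamma\big(\{\xi\in\mathcal T:E\xi\equiv0\}\big), \tag{6}$$
where $\mathcal T$ ranges over all limit sensitivity spaces. Note that $h_\gamma(E)=0$ if $E$ has full column rank.

**Theorem 3.1.** *Let Assumption 1 hold.*

*(i) If Problem 1 is solvable, then Assumption 2 holds and, for every nonempty set $U$ of followers,*
$$c(U)\ln2\ \ge\ h_\gamma(E_U). \tag{7}$$

*(ii) If Assumption 2 holds and (7) is strict for every $U$ with $c(U)>0$, then Problem 1 is solvable.*

Replacing $S$ by $S+\gamma I$ and multiplying all signals by $e^{\gamma t}$ reduces the theorem to the case $\gamma=0$. We take $\gamma=0$ until the end of its proof, and first establish two lemmas.

For a compact set $\Lambda\subset\mathbb C$, let $\mathcal E(\Lambda)$ be the set of real vector functions $f$ such that $\alpha(D)f=0$ for some real monic $\alpha$ of degree $2q$ with roots in $\Lambda$. If $\Lambda$ contains the relevant spectra, then outputs, differences of two outputs and sensitivities all belong to $\mathcal E(\Lambda)$. Let
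$$Jf=\mathrm{col}\big(f(0),\dots,f^{(2q-1)}(0)\big).$$

Call $\Lambda$ *$\eta$-clustered* at real numbers $\sigma_1,\dots,\sigma_l$ if these are more than $4\eta$ apart and each point of $\Lambda$ has real part within $\eta$ of one of them. In this case, let $\Pi_jf$ collect the terms of $f$ with $|\Re\lambda-\sigma_j|\le\eta$, and put
$$\Psi_Tf=\mathrm{col}\big(e^{\sigma_j^+T}J\Pi_jf:\ j=1,\dots,l\big).$$

**Lemma 3.1.** *The following statements hold for $f\in\mathcal E(\Lambda)$ and $T\ge0$.*

*(i) $K^{-1}\|Jf\|\le|f|\le K\|Jf\|$ and $\|f\|_T\le Ke^{KT}|f|$.*

*(ii) If $\Lambda$ is $\eta$-clustered, then*
$$K^{-1}e^{-2\eta T}\|f\|_T\le\|\Psi_Tf\|\le Ke^{2\eta T}\|f\|_T. \tag{8}$$

*(iii) Every $|\cdot|$-bounded sequence in $\mathcal E(\Lambda)$ has a subsequence converging uniformly on compact intervals to an element of $\mathcal E(\Lambda)$. If $\Lambda$ is clustered, $\Pi_j$ and $\Psi_0$ commute with this limit.*

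*Proof.* The function $f$ depends linearly on $Jf$ and continuously on $\alpha$, which ranges over a compact set. Also, $|f|>0$ when $Jf\ne0$. This gives the first claim of (i). The second follows because the companion matrices are bounded.

The Laplace transform of $f$ is $\beta(s)/\alpha(s)$, where the coefficients of $\beta$ are bounded by $K\|Jf\|$. Surround the $j$th cluster by a fixed rectangle with vertical sides $\Re s=\sigma_j\pm2\eta$. Then, for all real $t$,
$$\Pi_jf(t)=\frac1{2\pi\mathrm i}\oint e^{st}\frac{\beta(s)}{\alpha(s)}\,ds,\qquad \|\Pi_jf(t)\|\le Ke^{\sigma_jt+2\eta|t|}|f|. \tag{9}$$
Applying (9) to each $\Pi_jf$ gives the left inequality in (8). Applying it to $f$ and to $\tau_Tf$ gives
$$|\Pi_jf|\le K|f|,\qquad |\Pi_jf|\le Ke^{-(\sigma_j-2\eta)T}|\tau_Tf|,$$
and hence the right inequality.

For (iii), pass to a subsequence along which $\alpha$ and $Jf$ converge, and use (9). $\square$

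**Lemma 3.2.** *Under Assumption 1, for every matrix $E$ and all $L,\epsilon>0$, there is $K$ with the following property. Let $T\ge0$, and let $A\subset\mathcal Y$ satisfy*
$$|f-g|\le L,\qquad\|E(f-g)\|_T\le L\qquad\text{for all }f,g\in A.$$
*Then $A$ is a union of at most $Ke^{(h_0(E)+\epsilon)T}$ sets of $\|\cdot\|_T$-diameter at most 1.*

*Proof.* After a change of output coordinates, we may assume that $E$ selects the first $r$ outputs.

Fix $(S^*,C^*)\in\Theta$, and let $\sigma_1,\dots,\sigma_l$ be the distinct real parts of the eigenvalues of $S^*$. Choose $0<\eta\le\epsilon/(10pq)$ smaller than a quarter of their gaps. Let $\Theta^*$ be the intersection of $\Theta$ with a closed ball about $(S^*,C^*)$, so small that the union $\Lambda$ of its spectra is $\eta$-clustered. Finitely many such sets cover $\Theta$. It therefore suffices to treat $A\subset\mathcal Y^*$, the set of outputs of $\Theta^*$.

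Let $P_j(S)$ be the spectral projector of the $j$th cluster. It is a smooth semialgebraic function of $S$, and $\Pi_j(Ce^{St}v)=Ce^{St}P_j(S)v$. Thus $X=\Psi_0\mathcal Y^*$ is semialgebraic. Replacing $v$ by $\sum_je^{\sigma_j^+T}P_j(S)v$ shows that
$$\Psi_T\mathcal Y^*=X\qquad\text{for every }T\ge0. \tag{10}$$
So one set describes all time horizons.

Call a coordinate of $\Psi_0f$ *visible* if it comes from one of the first $r$ outputs, and *hidden* otherwise. Give visible coordinates weight zero, and hidden coordinates of the $j$th cluster weight $\sigma_j^+$. Call a set $\mathcal I$ of coordinates *cheap* if $\#\mathcal I\le2pq$ and its total weight is at most $h_0(E)+2pq\eta$.

*Step 1. There is $K$ such that every sensitivity space $\mathcal T$ of $\Theta^*$ has a cheap set $\mathcal I$ with $\#\mathcal I=\dim\mathcal T$ and*
$$\|x\|\le K\|x_{\mathcal I}\|\qquad\text{for all }x\in\Psi_0\mathcal T. \tag{11}$$

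Otherwise there are sensitivity spaces $\mathcal T_k$, of a common dimension $d$, for which this fails with constants tending to infinity. Choose bases whose images under $\Psi_0$ are orthonormal. By Lemma 3.1, along a subsequence they converge to a basis of a limit sensitivity space $\mathcal T\subset\mathcal E(\Lambda)$, and $\Psi_0\mathcal T_k\to\Psi_0\mathcal T$.

Take a maximal set of visible coordinates that are linearly independent on $\mathcal T$. Their common kernel is $\mathcal K=\{\xi\in\mathcal T:E\xi\equiv0\}$. Add $\dim\mathcal K$ hidden coordinates that are independent on $\mathcal K$. This gives a set $\mathcal I$ of $d$ coordinates that are independent on $\mathcal T$.

The chosen hidden coordinates with $\sigma_j-\eta>\sigma$ depend only on $\pi_\sigma\xi$, so there are at most $\dim\pi_\sigma\mathcal K$ of them. Integrating over $\sigma\ge0$ shows that the sum of $(\sigma_j-\eta)^+$ over the chosen hidden coordinates is at most $H_0(\mathcal K)\le h_0(E)$. Hence $\mathcal I$ is cheap. By continuity, it satisfies (11) for all large $k$ with one constant, a contradiction.

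*Step 2. The set $X$ is a finite union of sets on each of which $\|x-x'\|\le K\|x_{\mathcal I}-x'_{\mathcal I}\|$ for some cheap $\mathcal I$.*

We prove this for every semialgebraic $Z\subset X$, by induction on $d=\dim Z$. If $d=0$, use single points and $\mathcal I=\emptyset$. If $d>0$, the induction hypothesis lets us discard sets of smaller dimension.

Apply Lemma 2.1(i) to the map $(S,C,v)\mapsto\Psi_0(Ce^{St}v)$. We may then assume that $Z$ is a $C^1$ manifold with a $C^1$ right inverse into $\Theta^*\times\mathbb R^q$. By (9), $\Psi_0$ commutes with differentiation in parameters. Every tangent space of $Z$ is therefore $\Psi_0\mathcal T$ for a $d$-dimensional sensitivity space $\mathcal T$.

For each cheap $\mathcal I$ of size $d$, let $Z_{\mathcal I}$ be the semialgebraic set of points whose tangent space satisfies (11). These sets cover $Z$. The projection of $Z_{\mathcal I}$ onto the coordinates $\mathcal I$ is locally injective, so its fibres are discrete and semialgebraic, hence finite.

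By Lemma 2.1(ii), we may assume that $Z_{\mathcal I}$ is a finite union of $C^1$ graphs over open sets. Their derivatives are bounded by (11). Splitting their domains by Lemma 2.1(iii), and integrating along arcs, makes each graph a finite union of Lipschitz graphs.

*Step 3. Counting.* By (8) and (10), $\Psi_TA$ lies in the intersection of $X$ with a box. The visible sides of the box have length at most $Ke^{2\eta T}$, and its hidden sides have length at most $Ke^{\sigma_j^+T}$.

For each set of Step 2, cut the sides indexed by $\mathcal I$ into intervals of length $e^{-2\eta T}/K'$. If the constant $K'$ is large, (8) shows that the resulting subsets of $A$ have $\|\cdot\|_T$-diameter at most 1. Their number is at most
$$K\exp\big((h_0(E)+2pq\eta+4\eta\,\#\mathcal I)T\big)\le Ke^{(h_0(E)+\epsilon)T}.\qquad\square$$

*Proof of Theorem 3.1(i).* Assumption 2 was obtained in Remark 2.1. Fix $U$, a limit sensitivity space $\mathcal T$, and $\eta>0$. Let $\mathcal K=\{\xi\in\mathcal T:E_U\xi\equiv0\}$ have growth exponents $\chi_1,\dots,\chi_d$.

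Choose a basis $\xi_1,\dots,\xi_d$ of $\mathcal K$ such that, for every $\sigma$, the kernel of $\pi_\sigma$ in $\mathcal K$ is spanned by the $\xi_\nu$ with $\chi_\nu\le\sigma$. For $\xi=\sum u_\nu\xi_\nu$, the coefficient $u_\nu$ is a linear function of $\pi_{\chi_\nu-\eta}\xi$. All exponents of the latter have real part above $\chi_\nu-\eta$. Evolving it backwards from time $T$ gives
$$|u_\nu|\le K_1e^{-(\chi_\nu-\eta)T}\|\xi\|_T$$
for a constant $K_1$.

Let each $u_\nu$ run through the multiples of $3MK_1e^{-(\chi_\nu-\eta)T}$ in a small fixed interval about zero. For every integer $T\ge0$, this produces a finite set $\Xi\subset\mathcal K$ with
$$\#\Xi\ge K^{-1}e^{(H_0(\mathcal K)-d\eta)T},\qquad |\xi|\le\tfrac12,\qquad \|\xi-\xi'\|_T\ge3M\quad(\xi\ne\xi').$$

With $T$ fixed, approximate the elements of $\Xi$ in $\|\cdot\|_T$ by elements of one sensitivity space. Then approximate these by difference quotients with a common small step $\rho$. We obtain $\bar y\in\mathcal Y$ and outputs $f_\xi\in\mathcal Y$ for which $(f_\xi-\bar y)/\rho$ is so close to $\xi$ that
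$$|f_\xi-\bar y|\le\rho,\qquad\|E_U(f_\xi-\bar y)\|_T\le\rho,\qquad\|f_\xi-f_{\xi'}\|_T>2M\rho\quad(\xi\ne\xi').$$

Run the observer designed for $(\bar y,\rho)$ with $y_0=f_\xi$. Take $w_i=E_i(\bar y-f_\xi)$ on $[0,T+1]$ for $i\in U$, and zero noise otherwise. On this interval the measurements in $U$ do not depend on $\xi$. The estimates in $U$ are thus determined by the at most $c(U)(T+1)$ bits that enter $U$.

By (3), different $\xi$ give different estimates, so $\#\Xi\le2^{c(U)(T+1)}$. Letting $T\to\infty$ and $\eta\to0$, and taking the supremum over $\mathcal T$, proves (7). $\square$

*Proof of Theorem 3.1(ii).* By scaling, assume $\rho=1$. Let $K_0$ satisfy (4) for all nonempty sets with $c(U)=0$, and put $L=6K_0+3$. The observer works in blocks of a large integer length $T$. Every term $o(T)$ below is uniform in $\bar y$, the signals and the block number.

For a matrix $F$, let $\mathcal N(F)$ be a maximal subset of $F\mathcal Y$ whose points are more than 1 apart in $\|\cdot\|_T$. Let $\mathcal A$ be a maximal subset of $\mathcal Y$ whose points are more than 1 apart in $|\cdot|$. We call the points of $\mathcal A$ *anchors*. Lemma 3.2 yields two facts.

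- A set of given $|\cdot|$-diameter contains a bounded number of anchors. (Take $T=0$.)
- A set of given $\|\cdot\|_T$-diameter contains at most $e^{o(T)}$ points of $\mathcal N(F)$. (Use the models $(S,FC)$ and $E=I$.)

In particular, $\mathcal A$ and $\mathcal N(F)$ are countable.

Write $f_k=\tau_{kT}y_0$. For each $k\ge0$, we shall provide each follower $i$ with
$$\hat f_{i,k}\in\mathcal N(I_p),\qquad\|\hat f_{i,k}-f_k\|_T\le L. \tag{12}$$

Split the graph of links with positive capacity into strongly connected components. The depth of a component is the length of a longest path ending at it in the acyclic graph of components. A component $Q$ of depth $s$ treats block $k$ in the $T$ slots starting at time $(k+s+1)T+1$. It uses only links that end in $Q$, so different components do not compete for links.

Let $Q^-$ be the set of followers outside $Q$ with a link into $Q$, and let $P=Q\cup Q^-$. When $Q$ starts block $k$, its measurements of that block are complete. By induction, (12) is available for block $k-1$ in $Q$ and for blocks up to $k$ in $Q^-$. Any member of $P$ can broadcast $o(T)$ bits to all of $Q$ in $o(T)$ slots.

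*Step 1. Anchors and labels.* Each $j\in P$ chooses an anchor $a_j$ within distance 1 of $\tau_T\hat f_{j,k-1}$, or of $\bar y$ when $k=0$. Then $|a_j-f_k|\le L+1$.

Colour the anchors with finitely many colours, so that distinct anchors within distance $4L+4$ have different colours. A greedy colouring does this with a number of colours independent of $T$. Each $j$ broadcasts the colour of $a_j$. Every $i\in Q$ recovers $a_j$ as the only anchor of that colour within $2L+2$ of $a_i$.

Put $F_j=E_j$ for $j\in Q$ and $F_j=I_p$ for $j\in Q^-$. Each $j\in P$ also chooses a *label* $x_j\in\mathcal N(F_j)$. For $j\in Q^-$ it is $\hat f_{j,k}$. For $j\in Q$ it is a point within $\|\cdot\|_T$-distance 2 of its shifted measurement, and hence within 3 of $E_jf_k$.

An *anchor tuple* is a tuple $a=(a_j)_{j\in P}$ of anchors at mutual distance at most $2L+2$. Let $\mathcal X(a)$ be the set of label tuples $x$ for which some $g\in\mathcal Y$ satisfies
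$$|g-a_j|\le L+1,\qquad\|x_j-F_jg\|_T\le L\qquad(j\in P).$$
The actual labels belong to $\mathcal X(a)$ for the actual anchors.

For $W\subset P$, let $F_W=\mathrm{col}(F_j:j\in W)$, with $F_\emptyset=0$. Then, for every $x$,
$$\#\{x'\in\mathcal X(a):x'_W=x_W\}\le e^{h_0(F_W)T+o(T)}. \tag{13}$$
Indeed, Lemma 3.2 splits the corresponding functions $g$ into this many sets of diameter at most 1, and each such set allows $e^{o(T)}$ values of each label.

Put $\Gamma=h_0(0)+1$. For large $T$ we have $\#\mathcal X(a)\le e^{\Gamma T}$. Each anchor occurs in a bounded number of anchor tuples. Therefore all labels of $j$ that can occur with a given $a_j$ can be numbered by positive integers at most $e^{\Gamma T}$, in a way that depends only on $j$ and $a_j$.

*Step 2. A code with short lists.* For $W\subsetneq P$ with $W\cap Q\ne\emptyset$, let
$$c_Q(W)=\sum_{i\in W\cap Q,\ j\in P\setminus W}c_{ij}.$$
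This number is positive, because each member of $P$ reaches each member of $Q$ along links ending in $Q$. If $W\subset Q$, then $c_Q(W)=c(W)$ and $F_W=E_W$. Otherwise $F_W$ has full column rank. In both cases $c_Q(W)\ln2>h_0(F_W)$.

Choose $\delta,\eta>0$ such that, for all these $W$,
$$(1-2\delta)\,c_Q(W)\ln2\ge h_0(F_W)+2\eta. \tag{14}$$
Fix integers $R\ge N/\delta$ and $m>\Gamma/\eta$.

The followers perform $R$ rounds of $B=\lfloor(1-\delta)T/R\rfloor$ slots each. The *state* of $j$ is its label together with the messages it has received in these rounds. In each round, $j$ sends to each $i\in Q$ a function of its state with $\lfloor c_{ij}B\rfloor$ bits. This function depends only on the link, the round and the sender's anchor $a_j$.

The *list* of $i\in Q$ is the set of tuples in $\mathcal X(a)$ that would lead to its final state. We claim that the functions can be chosen so that every list, for every anchor tuple, has at most
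$$L_0=(N(R+1))!\;m^{N(R+1)}$$
elements.

Choose all values of all the functions independently and uniformly, and fix $a$. Associate with each $x\in\mathcal X(a)$ the tuple of the states of all members of $P$ after $0,1,\dots,R$ rounds. Suppose a list of $i$ is longer than $L_0$. By Lemma 2.2, it contains $m+1$ label tuples whose states, at each follower and each round, are either all equal or pairwise distinct.

Let $W_\ell$ be the set of followers at which these states are all equal after $\ell$ rounds. A state includes the earlier states, and the label tuples are distinct. Hence
$$P\supsetneq W_0\supset W_1\supset\dots\supset W_R\ni i.$$

Fix such a chain, of which there are at most $(R+2)^N$, and let $W$ be a member with the smallest $c_Q$. The label tuples agree on $W$. By (13), they can be chosen in at most
$$e^{\Gamma T}\,e^{m(h_0(F_W)T+o(T))}$$
ways.

Now fix the tuples as well. If $j\notin W_\ell$, its $m+1$ states are distinct. Given the earlier rounds, its next $m+1$ messages on a link are therefore independent and uniform, independently across links. These messages must all coincide whenever the receiver is in $W_{\ell+1}\cap Q$.

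At least $R-N$ rounds have $W_\ell=W_{\ell+1}$. Thus the number of bits that must coincide is at least
$$(R-N)\big(Bc_Q(W)-N^2\big)\ge(1-2\delta)c_Q(W)T-K.$$
Each of them coincides with conditional probability $2^{-m}$. By (14), for large $T$, the probability that some list for $a$ is too long is at most
$$(R+2)^Ne^{(\Gamma-m\eta)T},$$
which tends to zero.

This event involves finitely many random values. Two such events share values only if their anchor tuples agree in some entry. Each event therefore shares values with a number of others that is bounded independently of $T$. For large $T$, Lemma 2.3 gives deterministic functions that prove the claim. We fix these functions for all blocks.

*Step 3. Resolving the lists.* Suppose we are given $n$ pairs of distinct positive integers at most $e^{\Gamma T}$. The product of their differences has at most $2n\Gamma T$ prime divisors. Hence some prime with $O(\log(nT))$ bits separates every pair by its residues. There are two cases.

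Suppose first that $Q^-=\emptyset$. Each $i\in Q$ broadcasts a prime that separates, for every $j$, the numbers of the different labels of $j$ in its list. Each $j$ replies with the residues of the number of its actual label. This takes $O(\log T)$ slots, and afterwards every member of $Q$ knows all the labels.

Writing $x_{j,k'}$ for the labels of block $k'$, each member chooses $g\in\mathcal Y$ such that
$$|g-\bar y|\le1,\qquad\|x_{j,k'}-E_j\tau_{k'T}g\|_T\le3\qquad(j\in Q,\ 0\le k'\le k).$$
Such a function exists, since $y_0$ is one. As $c(Q)=0$, inequality (4) gives $\|g-y_0\|_{(k+1)T}\le6K_0$. Any point of $\mathcal N(I_p)$ within 1 of $\tau_{kT}g$ then satisfies (12).

Suppose now that $Q^-\ne\emptyset$, and fix $j_0\in Q^-$. This follower cannot hear from $Q$, but it can enumerate what may have happened there. Its anchor leaves a bounded number of anchor tuples. By (13) with $W=\{j_0\}$, its label leaves $e^{o(T)}$ label tuples for each of them. For each possibility it computes the lists of all members of $Q$. Altogether, $e^{o(T)}$ labels of $j_0$ occur in these lists.

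Follower $j_0$ broadcasts a prime that separates its actual label from all the others, together with the residue. This takes $o(T)$ slots. Each $i\in Q$ then identifies $x_{j_0}$ in its own list and sets $\hat f_{i,k}=x_{j_0}=\hat f_{j_0,k}$, so (12) holds again.

*Step 4. The estimate.* Steps 1–3 use at most $(1-\delta)T+o(T)$ slots. Fix $T$ large enough that they fit into $T$ slots, and that all the preceding bounds hold, for every component. This choice does not depend on $\bar y$.

Follower $i$ sets $y_i(t)=\hat f_{i,k}(t-kT)$, where $k$ is the last block it has finished. Before finishing the first block, it uses $\bar y(t)$. Depths are less than $N$, so in both cases the argument is at most $(N+2)T+1$. Lemma 3.1(i) and (12) give (3) with $M=KLe^{K(N+2)T}$. $\square$

**Remark 3.1.** The observer needs no persistent excitation and never has to identify $(S_0,C_0)$. On the other hand, part (ii) is an existence result. It places no bound on computation or memory, and $M$ may be large near the threshold. Part (i) uses the requirement that one constant $M$ serve all $\bar y$ and $\rho$, and uses the noise when $E_U\ne0$.

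We now evaluate (6) in three cases. For a matrix or a polynomial, let $\Sigma_\gamma$ denote the sum of $(\Re\lambda+\gamma)^+$ over its eigenvalues or roots, with multiplicity. Let $\Sigma^{\rm un}_\gamma(EC,S)$ be the same sum for the restriction of $S$ to the unobservable subspace of $(EC,S)$.

**Corollary 3.1.** *Let Assumption 1 hold and let $r=\operatorname{rank}E$.*

*(i) If $\Theta$ consists of one observable pair, then $h_\gamma(E)=\Sigma^{\rm un}_\gamma(EC,S)$.*

*(ii) If $\Theta$ is the closure of its interior and consists of observable pairs with distinct eigenvalues, then*
$$h_\gamma(E)=\sup_{(S,C)\in\Theta}\big[\Sigma^{\rm un}_\gamma(EC,S)+(p-r)\,\Sigma_\gamma(S)\big].$$

*(iii) Let $\Theta$ be the block companion family of [4], whose outputs are all $\mathbb R^p$-valued solutions of $\alpha(D)y=0$. Here $\alpha$ is monic of degree $n$, and its coefficients range over a compact semialgebraic set that is the closure of its interior. If $r<p$, then*
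$$h_\gamma(E)=(p-r+1)\max_\alpha\Sigma_\gamma(\alpha).$$

*Proof.* (i) The set $\mathcal Y$ is itself a sensitivity space and contains all the others.

(ii) Let $u_j$ be an eigenvector of $S$ for $\lambda_j$. Every sensitivity at $(S,C)$ is a real element of
$$V(S,C)=\bigoplus_j\big(\mathbb C^p+\mathbb C\,t\,Cu_j\big)e^{\lambda_jt}.$$
At an interior point of $\Theta$, with all modes excited, the real elements of $V(S,C)$ form a sensitivity space. Since $Cu_j\ne0$, this space varies continuously on $\Theta$. These spaces are therefore the maximal limit sensitivity spaces. The kernel of $E$ in the $j$th summand has dimension $p-r$ if $ECu_j\ne0$, and $p-r+1$ otherwise.

(iii) Assume that $E$ selects the first $r$ outputs, and let $E'$ select the rest. Equation (5) also holds for the present $\alpha$. Let $n_\sigma$ be the number of its roots with real part above $\sigma$.

For a sensitivity space $\mathcal T$ at $y$, the operator $\alpha(D)$ maps $\pi_\sigma E'\mathcal T$ into the span of $\pi_\sigma E'y$ and its derivatives. This span has dimension at most $n_\sigma$, and the kernel of the map has dimension at most $(p-r)n_\sigma$. Thus
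$$\dim\pi_\sigma E'\mathcal T\le(p-r+1)n_\sigma .$$
By (9), this inequality passes to limit spaces whenever $\sigma$ is not the real part of a root of the limit polynomial. Since $E'$ is injective on the kernel of $E$, (1) gives the upper bound.

For the lower bound, let $\alpha$ and the initial data vary freely subject to $Ey\equiv0$. Take an interior $\alpha$ and an output $y$ whose minimal annihilating polynomial is $\alpha$. Both dimension bounds are then attained for every $\sigma$. Continuity of $\Sigma_\gamma$ completes the proof. $\square$

## 4 Example

Consider the leader of [4]. It has $q=5$, $p=3$ and minimal polynomial $s^5+5s^3+4s$. Its three outputs are a constant and two sinusoids, of frequencies 1 and 2. Let $\gamma>0$. Table 1 follows from Corollary 3.1.

**Table 1.** The ratio $h_\gamma(E_U)/\gamma$. The last two rows are limits as the radius of the ball tends to zero.

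| Outputs measured by $U$ | none | second | second and third | all |
|---|---|---|---|---|
| $(S_0,C_0)$ known | 5 | 3 | 1 | 0 |
| $(S_0,C_0)$ in a ball | 20 | 13 | 6 | 0 |
| Minimal polynomial in a ball, amplitudes free | 20 | 15 | 10 | 0 |

The value 20 equals the dimension $n+pn$ of the observer in [4]. For followers without measurements, it is this dimension, rather than the 8 signals exchanged, that gives the cost in bits.

Suppose next that three followers form a directed ring and follower $i$ measures the $i$th output. With a known model, the three links have thresholds $4\gamma/\ln2$, $3\gamma/\ln2$ and $3\gamma/\ln2$. With the uncertainty of the last row, each threshold becomes $15\gamma/\ln2$.

Two smaller examples, both with $\gamma=0$, show the effect of structure.

First, let $S_0=\mathrm{diag}(\lambda_1,\dots,\lambda_q)$ with $\lambda_1\ge\dots\ge\lambda_q>0$, and let $y_0=\mathrm{col}(v_0,\theta v_0)$ with an unknown gain $\theta\in[1,2]$. Suppose $U$ measures $v_0$. In each limit sensitivity space, the sensitivities invisible to $U$ are multiples of a single function $\mathrm{col}(0,e^{S_0t}v)$, and every $v$ occurs. Hence $h_0(E_U)=\lambda_1$. The cost is the largest eigenvalue rather than the sum.

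Second, let $S_0=\lambda>0$ and $C_0=\mathrm{col}(1,\theta^3,\theta)$ with $|\theta|\le1$. Suppose $U$ measures the first two outputs. Without noise, these determine $y_0$ exactly. However, the sensitivity $\mathrm{col}(0,0,e^{\lambda t})$ at $\theta=0$ is invisible to $U$, and $h_0(E_U)=\lambda$. To keep its error proportional to the noise, this group must still receive at least $\lambda/\ln2$ bits per unit time.

## 5 Conclusion

For linear leaders with compact semialgebraic uncertainty, we have determined which static networks support a distributed observer whose error is proportional to a known bound on the initial error and the noise. Up to the case of equality, the conditions are detectability of the groups that receive nothing and one cut inequality for every other group. The threshold is the entropy (6) of the sensitivities that the group cannot see. The case of equality, and codes that approach the threshold with modest computation, remain open.
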